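# Language Inclusion of Duplicate-Free Process Trees is EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process trees describe block-structured workflow nets, and widely used discovery techniques return *duplicate-free* trees, in which no activity labels two leaves. To compare two such models, or to remove a redundant alternative from a choice between them, one must decide language inclusion. We show that this problem is EXPSPACE-complete, and thus as hard as for arbitrary process trees. We also locate the source of the difficulty: the problem is polynomial, PSPACE-complete or EXPSPACE-complete according to whether silent repetitions of concurrent behaviour are nested zero, one or two deep. Consequently, equivalence is EXPSPACE-complete once activities may occur twice. Every complete, efficiently checkable set of reduction rules for such trees must pass through exponentially large models, and no efficient procedure approximates their smallest size within a factor below two. We also show that duplicate-free trees can require doubly exponential deterministic automata. None of these consequences needs a complexity assumption.

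## 1 Introduction

Organisations use process models to document their work, to check recorded behaviour and to compare variants of a process. Both people and algorithms benefit when these models are small. For process trees, Leemans [1] therefore studies reduction rules that preserve the language, and asks that they be *complete* for as large a class as possible: equivalent trees should reduce to the same tree. As future work, he proposes structural rules for trees in which activities occur more than once.

A basic case is a choice $\times(A,B)$ between two duplicate-free trees, for instance two variants of a process that were discovered from different logs. This choice can be replaced by $B$ exactly if $\mathcal L(A)\subseteq\mathcal L(B)$.

There are good reasons to expect this test to be easy. In a duplicate-free tree, each event identifies the leaf that produced it. This restriction takes alignments from NP-complete to polynomial [5]. It also makes inclusion polynomial if concurrency is absent [10], or if only single activities and choices between them are repeated [11,12].

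In this paper, we show that the expectation fails. An event identifies its leaf, but not the loop iteration it belongs to, and the unknown boundaries between iterations can store the state of any automaton. The relevant parameter is the *silent depth* (Definition 1), which counts how deeply silent repetitions of concurrent subtrees are nested.

**Theorem 1.** *Given a process tree $A$ and a duplicate-free process tree $B$, deciding $\mathcal L(A)\subseteq\mathcal L(B)$ is*

1. *in P if $B$ has silent depth 0;*
2. *PSPACE-complete if $B$ has silent depth at most 1;*
3. *EXPSPACE-complete if $B$ has silent depth at most 2, and also without a bound on the depth.*

*The upper bounds hold for all six operators. The lower bounds hold even if $B$ uses only $\times,\rightarrow,\wedge,\circlearrowleft$, while $A$ is duplicate-free and has one loop, no concurrency and no silent steps.*

Besides this classification, the paper contributes:

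- a fixed family of duplicate-free trees of linear size that simulates all finite automata (Lemma 3);
- an exponential lower bound for complete sets of reduction rules when activities may occur twice (Theorem 2);
- an inapproximability result for the size of a smallest equivalent tree (Theorem 3);
- a tight doubly exponential bound on deterministic state spaces (Theorem 4).

Section 2 discusses related work and Section 3 fixes notation. Section 4 defines our constructions. Section 5 explains them and proves Theorem 1. Section 6 derives the consequences, and Section 7 concludes.

## 2 Related Work

The rules analysed in [1] originate in [2,4]. Duplicate-free trees are the output of the Inductive Miner [3], whose later versions introduce loops with a silent redo part when no other decomposition applies [4]. Schwanen, Pakusa and van der Aalst [5] show that aligning one trace with a process tree is NP-complete in general and polynomial for duplicate-free trees. We compare two models instead.

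Process trees are close to regular expressions with interleaving, for which Mayer and Stockmeyer [6] proved equivalence and inclusion EXPSPACE-complete. Gelade, Martens and Neven [8] studied fragments of these expressions, and Gelade [9] proved a doubly exponential lower bound for their deterministic automata. These lower bounds use expressions with many occurrences of the same symbol. We borrow the standard method of describing all faulty encodings of a computation and comparing addresses by an intersection, which goes back to Fürer [7]. Our task is to do this without repeating a symbol.

Without interleaving, inclusion is polynomial whenever the number of occurrences of each symbol is bounded by a constant [10]. With interleaving, the closest results concern *conflict-free* types, in which symbols occur once and repetition applies only to symbols or disjunctions of symbols. Colazzo, Ghelli and Sartiani [11] showed that inclusion between such types is polynomial. With Pardini, they extended this to arbitrary left-hand sides [12]. Their types allow counters, which process trees lack, and otherwise have silent depth 0. Our proof of Theorem 1(1) adapts their description of a language by constraints.

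Single-occurrence expressions with unrestricted interleaving and repetition are used in XML schema inference [13]. Our lower bounds apply to them directly, and we know of no earlier hardness result for their inclusion problem. Finally, Lemma 3 resembles the theorem that every regular language is an inverse morphic image of a language of star height one [14]. That theorem does not restrict repeated symbols.

## 3 Preliminaries

We write traces as words, $\epsilon$ for the empty word, and $w|_\Delta$ for the projection of $w$ on the letters in $\Delta$. A *factor* is a contiguous subword.

A *process tree* is an activity $a$ with language $\{a\}$, the silent step $\tau$ with language $\{\epsilon\}$, or an operator applied to trees. If these trees have languages $L_1,\dots,L_n$, the language of the node is as follows.

| Operator | Language |
|---|---|
| $\times$ | $L_1\cup\dots\cup L_n$ |
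| $\rightarrow$ | $L_1\cdots L_n$ |
| $\leftrightarrow$ | the union of the concatenations of $L_1,\dots,L_n$ in all orders |
| $\wedge$ | the shuffle of $L_1,\dots,L_n$ |
| $\vee$ | the union of the shuffles of all non-empty selections from $L_1,\dots,L_n$ |
| $\circlearrowleft$ | $L_1((L_2\cup\dots\cup L_n)L_1)^*$, where $n\ge2$ |

We treat loops as binary, by gathering their non-first children under one $\times$ node. We abbreviate $M^?=\times(\tau,M)$, $M^+={\circlearrowleft}(M,\tau)$ and $M^*={\circlearrowleft}(\tau,M)$. Inside a tree, a word stands for the sequence of its letters.

A tree $M$ has $|M|$ nodes and the set of activities $\Sigma(M)$. It is *nullable* if $\epsilon\in\mathcal L(M)$, and *sequential* if it contains none of $\wedge,\vee,\leftrightarrow$. It is a *$\kappa$-occurrence* tree if each activity labels at most $\kappa$ leaves, and *duplicate-free* if this holds for $\kappa=1$. If $M_1,\dots,M_n$ have disjoint alphabets and $w$ is a word over their union, then

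$$w\in\mathcal L(\wedge(M_1,\dots,M_n))\iff w|_{\Sigma(M_i)}\in\mathcal L(M_i)\text{ for all }i.\tag{1}$$

**Definition 1 (Silent Depth).** A child of a loop is *silently repeated* if the other child is nullable. It is *critical* if it is silently repeated and not sequential. The *silent depth* of a tree is the largest number of critical nodes on a path from the root to a leaf.

For instance, ${\circlearrowleft}(\wedge(a,b),c)$ and $\wedge((ab)^*,c)$ have silent depth 0, while $\wedge(a,b)^+$ has silent depth 1.

Our nondeterministic finite automata (NFAs) have no silent moves, one initial state $q_{\rm in}$ and one final state $q_{\rm fin}$. On non-empty words this loses no generality. By adding two states, we may also assume that no transition enters $q_{\rm in}$ or leaves $q_{\rm fin}$.

We use Savitch's theorem, the space hierarchy theorem and the following two results. All reductions take polynomial time.

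- Universality and inclusion of nondeterministic finite automata are PSPACE-complete [17].
- *Exponential corridor tiling* is EXPSPACE-complete [18]. An instance consists of a set $D$ of tiles, relations $D_h,D_v\subseteq D^2$, tiles $d_{\rm in},d_{\rm fin}$, and $n\ge2$ in unary. The question is whether some rectangle with $2^n$ columns can be tiled such that horizontal neighbours are in $D_h$, vertical neighbours are in $D_v$, the first row starts with $d_{\rm in}$ and the last row ends with $d_{\rm fin}$.

## 4 Process Trees that Simulate Automata

In this section, we define two families of duplicate-free trees and the words we will run on them. Throughout, $k\ge2$, and subscripts of activities are taken modulo $k$.

**Definition 2 (Track Tree).** Over the activities $e$, $f$ and $o_r,c_r,a_r,b_r$ for $0\le r<k$, let $U_k=X_k^*$, where

$$X_k=\wedge\big((o_0c_0)^?,\dots,(o_{k-1}c_{k-1})^?,\ \wedge(a_0^+,b_0^+)^?,\dots,\wedge(a_{k-1}^+,b_{k-1}^+)^?,\ (ef)^?\big).$$

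**Definition 3 (Programs).** The *segment* with index $r$ and *payload* $x$ is the word $o_r\,a_r\,x\,b_{r+1}\,c_r$. We write $g_r$ for this word if $x=\epsilon$. A *round* is the word $R=g_0\cdots g_{k-1}$. For $0\le p\le k$, we split it into $\mathit{out}_p=g_0\cdots g_{p-1}$ and $\mathit{in}_p=g_p\cdots g_{k-1}$.

An *instruction* is obtained by adding payloads to $RRR$, whose segments are numbered from 0. Each instruction has a relation on $\{0,\dots,k-1\}$. There are two kinds, for distinct $\alpha,\beta\in\{0,\dots,k-1\}$:

- In $\mathit{copy}(\alpha,\beta)$, segment $k+\alpha$ has payload $b_\alpha a_\beta$. The relation is the identity with $(\alpha,\beta)$ added.
- In $\mathit{kill}(\alpha)$, segments $k+\alpha-1$ and $k+\alpha$ have payloads $e$ and $f$ respectively. The relation is the identity with $(\alpha,\alpha)$ removed.

A *program* $y$ is a concatenation of rounds and instructions. Its relation $\rho(y)$ is the left-to-right composition of their relations, where a round has the identity relation.

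**Definition 4 (Encoding of an Automaton).** Let $N$ be an NFA with states $Q=\{0,\dots,\ell-1\}$, and let $k=2\ell$. For an input letter $\gamma$, the program $h(\gamma)$ consists of, in this order:

1. $\mathit{kill}(\ell+q)$ for all $q\in Q$;
2. $\mathit{copy}(p,\ell+q)$ for all transitions $p\xrightarrow{\gamma}q$;
3. $\mathit{kill}(q)$ for all $q\in Q$;
4. $\mathit{copy}(\ell+q,q)$ for all $q\in Q$;
5. $\mathit{kill}(\ell+q)$ for all $q\in Q$.

**Definition 5 (Teams).** A *team* consists of NFAs $N_1,\dots,N_n$ with the same states, the same $q_{\rm in}$ and $q_{\rm fin}$, and the same alphabet $\Gamma$, which contains a letter $\#$. A *leg* is a word with exactly one $\#$. The team accepts $w$ if there are legs with $w=w_1\cdots w_m$, $m\ge1$, and states $q_{\rm in}=q_0,q_1,\dots,q_m=q_{\rm fin}$ such that, for all $i$ and $j$, the automaton $N_i$ has a run on $w_j$ from $q_{j-1}$ to $q_j$.

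**Definition 6 (Team Tree).** Let $U_k^1,\dots,U_k^n$ be copies of $U_k$ over disjoint alphabets, and let $x^i$ denote the copy of a word $x$ in the $i$-th alphabet. With further activities $\#$, $\vdash$ and $\dashv$, let

$$V_{n,k}=Y_{n,k}^*,\qquad Y_{n,k}=\wedge\big(\#,\ ({\vdash}{\dashv})^*,\ U_k^1,\dots,U_k^n\big).$$

Given a team with $\ell$ states, let $k=2\ell$ and let $h_i$ encode $N_i$. Define the *packets*

$$G_r={\vdash}\,g_r^1\cdots g_r^n\,{\dashv},\qquad H(\gamma)={\vdash}\,h_1(\gamma)^1\cdots h_n(\gamma)^n\,{\dashv},$$

except that $H(\#)$ also contains the activity $\#$, directly after $\vdash$. Let $\mathbf R=G_0\cdots G_{k-1}$, $\mathit{Out}_p=G_0\cdots G_{p-1}$ and $\mathit{In}_p=G_p\cdots G_{k-1}$. A non-empty word is encoded as

$$\mathit{enc}(\gamma_1\cdots\gamma_t)=\mathit{In}_{q_{\rm in}}\,H(\gamma_1)\,\mathbf R\,H(\gamma_2)\,\mathbf R\cdots\mathbf R\,H(\gamma_t)\,\mathit{Out}_{q_{\rm fin}}.$$

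## 5 Motivation & Analysis

We first explain the constructions informally. We then prove the lower bounds of Theorem 1, followed by the upper bounds.

### 5.1 Motivation

*Tracks (Definition 2).* Consider the tree $\wedge(a,b,c)^*$ on a factor of $abcabcabc\cdots$. An iteration may start at any position, but it then takes exactly three events. Thus, the position of the iteration boundaries modulo 3 is remembered indefinitely, although no event shows it. We call this residue the *track*. In the same way, an iteration of $U_k$ on a sequence of rounds takes exactly $k$ segments, which gives $k$ tracks.

*Changing tracks (Definitions 3 and 4).* A shorter iteration from track $\alpha$ to track $\beta$ fails for two reasons only: it has $a_\alpha$ without $b_\alpha$, and $b_\beta$ without $a_\beta$. The payload of $\mathit{copy}(\alpha,\beta)$ supplies exactly these two events. For instance, the single segment $o_0a_0\,b_0a_1\,b_1c_0$ is a trace of $X_k$. In turn, $e$ and $f$ must be in the same iteration, so $\mathit{kill}(\alpha)$ forbids a boundary on track $\alpha$. With one track and one spare track per state, these two instructions perform a step of any NFA.

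*Nesting (Definitions 5 and 6).* Concurrent copies of $U_k$ run several automata on the same word. When the outer loop of $V_{n,k}$ starts a new iteration, all copies need a boundary at that position, so all automata must be in the same state. They can thus agree on two positions in a word, and each compare one bit of the addresses written there.

### 5.2 Analysis

*Simulating one automaton.* We first determine which factors form a single iteration of $U_k$, and then chain the iterations.

Let $y$ be a program and $W=RyR$. Number the segments of $W$ as $0,\dots,m-1$. *Gap* $t$ is the position before segment $t$, and gap $m$ is the end of $W$. The *track* of gap $t$ is $t\bmod k$, and $W[s,t]$ is the factor between gaps $s$ and $t$.

Suppose an instruction starts at gap $j$. If it is $\mathit{kill}(\alpha)$, we call gap $j+k+\alpha$ *dead*. If it is $\mathit{copy}(\alpha,\beta)$, we call $(s,t)$ a *shortcut*, where $s=j+k+\alpha$ and $t$ is the first later gap on track $\beta$.

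**Lemma 1.** *For gaps $s<t$, we have $W[s,t]\in\mathcal L(X_k)$ if and only if neither gap is dead, and either $t=s+k$ or $(s,t)$ is a shortcut.*

*Proof.* By (1), a word over $\Sigma(X_k)$ is a trace of $X_k$ exactly if:

- (i) for each $r$, its projection on $\{o_r,c_r\}$ is $\epsilon$ or $o_rc_r$;
- (ii) its projection on $\{e,f\}$ is $\epsilon$ or $ef$;
- (iii) for each $r$, it contains both or neither of $a_r$ and $b_r$.

For $W[s,t]$, condition (i) says that $t-s\le k$. Assume this. Payloads of different instructions are at least $2k$ segments apart, so $W[s,t]$ contains payloads of at most one instruction. Hence, (ii) fails exactly if $W[s,t]$ contains just one of the two segments next to a dead gap, that is, if $s$ or $t$ is dead.

Outside payloads, $W[s,t]$ contains $a_s,\dots,a_{t-1}$ and $b_{s+1},\dots,b_t$, and no other $a_r$ or $b_r$. If $t-s=k$, then all these activities are present and (iii) holds.

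If $t-s<k$, then (iii) requires the payload to supply $b_s$ and $a_t$, so it belongs to $\mathit{copy}(s\bmod k,\ t\bmod k)$. This payload lies in a segment with index $s\bmod k$, and the only such segment of $W[s,t]$ is segment $s$. Thus $(s,t)$ is a shortcut. Conversely, the factor of a shortcut contains both $a_r$ and $b_r$ for $r=s,\dots,t$, and neither for the other residues. ∎

**Lemma 2.** *For every program $y$ and all $0\le p,q\le k$,*

$$\mathit{in}_p\,y\,\mathit{out}_q\in\mathcal L(U_k)\iff(p\bmod k,\ q\bmod k)\in\rho(y).$$

*Proof.* The word is $W[p,m-k+q]$. An iteration that starts at a gap also ends at a gap, as otherwise its projection on some $\{o_r,c_r\}$ would end in $o_r$. By Lemma 1, the word is therefore in $\mathcal L(U_k)$ exactly if there is a path from gap $p$ to gap $m-k+q$ that avoids dead gaps and consists of shortcuts and steps of length $k$. Steps of length $k$ keep the track.

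Take an instruction with first argument $\alpha$ that starts at gap $j$. Then $p\le j$ and $j+3k\le m-k+q$. No step is longer than $k$, so the path visits a gap $j+r$ with $0\le r<k$. No shortcut starts there, so its next gap must be $j+k+r$.

If $r\ne\alpha$, the path stays on track $r$ throughout the instruction. If $r=\alpha$, then $\mathit{kill}(\alpha)$ blocks it, whereas $\mathit{copy}(\alpha,\beta)$ lets it either stay or take the shortcut to track $\beta$, which ends before gap $j+3k$. Thus, a path can enter the instruction on track $r$ and leave it on track $r'$ exactly if $(r,r')$ is in the instruction's relation. Outside instructions, the path keeps its track. Composing the relations gives the claim. ∎

**Lemma 3.** *Let $N$, $k$ and $h$ be as in Definition 4, and let $w=\gamma_1\cdots\gamma_t$ be non-empty. Let $y$ be $h(\gamma_1)\cdots h(\gamma_t)$, possibly with rounds inserted between the $h(\gamma_j)$. For $0\le p,q\le k$, we have $\mathit{in}_p\,y\,\mathit{out}_q\in\mathcal L(U_k)$ if and only if $p\bmod k$ and $q\bmod k$ are states, and $N$ has a run on $w$ from the former to the latter.*

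*Proof.* After step 1 of $h(\gamma)$, the composed relation is the identity on $Q$. After step 3, it is $\{(p,\ell+q)\mid p\xrightarrow{\gamma}q\}$. After step 5, it is $\{(p,q)\mid p\xrightarrow{\gamma}q\}$. Now apply Lemma 2. ∎

Thus, the single tree $U_{2\ell}$, of size $O(\ell)$ and silent depth 1, simulates every NFA with $\ell$ states.

*Simulating a team.* Next, we show that $V_{n,k}$, which has silent depth 2, simulates teams. We then show that teams can search for a factor in an intersection of languages.

**Lemma 4.** *A team accepts a non-empty word $w$ if and only if $\mathit{enc}(w)\in\mathcal L(V_{n,k})$.*

*Proof.* Consider a division of $\mathit{enc}(w)$ into iterations. By (1), the first two children of $Y_{n,k}$ require precisely that each iteration consists of whole packets and contains one packet $H(\#)$. Every boundary between iterations therefore lies between two consecutive $H$-packets. It splits the word $\mathbf R$ between them as $\mathit{Out}_p\,\mathit{In}_p$ for some $0\le p\le k$.

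Such a division amounts to a division of $w$ into legs $w_1\cdots w_m$, together with numbers $p_1,\dots,p_{m-1}\in\{0,\dots,k\}$. Put $p_0=q_{\rm in}$ and $p_m=q_{\rm fin}$. The projection of the $j$-th iteration on $\Sigma(U_k^i)$ is a copy of $\mathit{in}_{p_{j-1}}\,y\,\mathit{out}_{p_j}$, where $y$ encodes $w_j$ for $N_i$ as in Lemma 3. It is a trace of $U_k^i$ exactly if $N_i$ has a run on $w_j$ from $p_{j-1}\bmod k$ to $p_j\bmod k$. Requiring this for all $i$ and $j$ gives Definition 5. ∎

**Lemma 5.** *Let $n\ge2$, and let $E,K_1,\dots,K_n$ be NFAs over $\Gamma$ with at most $\ell$ states each, where the $K_i$ accept only legs. In polynomial time, one can construct a team of $n$ NFAs with $O(\ell)$ states that accepts a word containing $\#$ exactly if that word is in*

$$\mathcal L(E)\ \cup\ \Gamma^*\#\Gamma^*\Big(\bigcap_{i=1}^n\mathcal L(K_i)\Big)\Gamma^*\#\Gamma^*.$$

*Proof.* Assume that every $K_i$ has an initial state $s_1$ without incoming transitions and a final state $s_2$ without outgoing transitions. Let $\Gamma_0=\Gamma\setminus\{\#\}$. Extend $K_i$ to an NFA $N_i'$ with initial state $s_0$ and final state $s_3$ by adding

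$$s_0\xrightarrow{\Gamma}s_0,\quad s_0\xrightarrow{\#}s_1,\quad s_0\xrightarrow{\#}u,\quad u\xrightarrow{\Gamma_0}u,\quad u\xrightarrow{\Gamma_0}s_1,$$

$$s_2\xrightarrow{\#}s_3,\quad s_2\xrightarrow{\Gamma_0}u',\quad u'\xrightarrow{\Gamma_0}u',\quad u'\xrightarrow{\#}s_3,\quad s_3\xrightarrow{\Gamma}s_3.$$

Call the states other than $s_0,\dots,s_3$ *inner*. Name them such that $N_2',\dots,N_n'$ share one pool of inner states and $N_1'$ uses a disjoint pool.

Let $N_i$ be the disjoint union of $N_i'$ and $E$, with new initial and final states added in the usual way. Apart from their first and last states, the accepting runs of $N_i$ on non-empty words are those of $N_i'$ and of $E$. States that a member does not use are isolated in it, so all members have the same $O(\ell)$ states.

If $w\in\mathcal L(E)$ contains $\#$, then all members can follow the same run of $E$, and any division into legs works. Suppose instead that $w=xyz$, where $x$ and $z$ contain $\#$ and $y\in\bigcap_i\mathcal L(K_i)$. Cut $w$ directly before each $\#$ of $x$ except the first, at both ends of $y$, and directly after each $\#$ of $z$ except the last. The pieces are legs. All members can be in $s_0$ at the cuts within $x$, in $s_1$ and $s_2$ at the ends of $y$, and in $s_3$ at the cuts within $z$. So the team accepts.

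Conversely, let the team accept $w$ with legs $w_1,\dots,w_m$, and consider the run of $N_1$. If it is a run of $E$, we are done. Otherwise, it reads exactly one $\#$ between $s_1$ and $s_2$, say the $j$-th of $w$. It also reads a $\#$ before $s_1$ and after $s_2$, so $1<j<m$.

Between the $(j-1)$-th and the $j$-th $\#$, this run visits only $s_1$ and inner states. These inner states are isolated in $N_2$. Hence, the common state at the start of $w_j$ is $s_1$. Likewise, the common state at its end is $s_2$. Every member therefore reads $w_j$ from $s_1$ to $s_2$, and $w_j\in\bigcap_i\mathcal L(K_i)$. ∎

*Hardness.* The left-hand tree will generate all encodings, which takes duplicates. These can be removed by numbering the occurrences.

**Lemma 6.** *Let $B_0$ be duplicate-free and let $A_0$ be any tree. Obtain $A$ from $A_0$ by giving each activity leaf its own fresh name. Obtain $B$ from $B_0$ by replacing each activity that occurs in $A_0$ by the exclusive choice between its new names. Then $A$ and $B$ are duplicate-free, $B$ has the silent depth of $B_0$, and $\mathcal L(A)\subseteq\mathcal L(B)$ if and only if $\mathcal L(A_0)\subseteq\mathcal L(B_0)$.*

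*Proof.* Each new name is used at most once in each tree. The replacement does not change which subtrees of $B_0$ are nullable or sequential, so it keeps the silent depth.

Let $\pi$ map each new name to its original, and fix the other activities of $B$. Then $\pi(\mathcal L(A))=\mathcal L(A_0)$. Inverse images under a letter-to-letter map commute with union, concatenation, star and shuffle, so $\mathcal L(B)=\pi^{-1}(\mathcal L(B_0))$. The equivalence follows. ∎

**Lemma 7.** *The lower bounds of Theorem 1 hold.*

*Proof.* For depth 1, take an instance of automaton universality with language $L$ over $\{\gamma_1,\dots,\gamma_j\}$. Apply Definition 4 to an NFA for $\#L\#$, where $\#$ is a new letter. Let $B_0=U_k$ and

$$A_0={\rightarrow}\big(\mathit{in}_{q_{\rm in}}h(\#),\ {\circlearrowleft}(R,h(\gamma_1),\dots,h(\gamma_j)),\ h(\#)\,\mathit{out}_{q_{\rm fin}}\big).$$

By Lemma 3, $\mathcal L(A_0)\subseteq\mathcal L(B_0)$ exactly if $L$ is universal.

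For depth 2, take a tiling instance and let $\Gamma=D\uplus\{0,1,@,\#\}$. A *cell* is a word $@xd$ with an address $x\in\{0,1\}^n$ and a tile $d$. Call a word *proper* if it has the form $\#r_1\#\cdots\#r_m\#$ with $m\ge1$, where:

- each row $r_j$ consists of cells with the addresses $0,\dots,2^n-1$ in order;
- consecutive tiles of a row are in $D_h$;
- the first tile of the word is $d_{\rm in}$ and the last is $d_{\rm fin}$.

The non-empty improper words are accepted by an NFA $E$ of polynomial size (Appendix A). Let $K_i$ accept the words $@xd\;y\;@x'd'$ that start and end with a cell, and in which $y$ is a leg, $x$ and $x'$ agree in bit $i$, and $(d,d')\notin D_v$. It has polynomial size, as it stores one bit, one tile, a position within a cell and a constant amount of control information.

A proper word has a factor in $\bigcap_i\mathcal L(K_i)$ exactly if two cells with the same address in consecutive rows violate $D_v$. Such a factor has a $\#$ somewhere before it and somewhere after it. Hence, the team of Lemma 5 accepts every word in $\#\Gamma^*\#$ exactly if no tiling exists.

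Write $\Gamma=\{\gamma_1,\dots,\gamma_j\}$, let $B_0=V_{n,k}$, and let

$$A_0={\rightarrow}\big(\mathit{In}_{q_{\rm in}}H(\#),\ {\circlearrowleft}(\mathbf R,H(\gamma_1),\dots,H(\gamma_j)),\ H(\#)\,\mathit{Out}_{q_{\rm fin}}\big).$$

Then $\mathcal L(A_0)=\mathit{enc}(\#\Gamma^*\#)$. By Lemma 4, $\mathcal L(A_0)\subseteq\mathcal L(B_0)$ exactly if no tiling exists. As EXPSPACE is closed under complement, this proves hardness.

Both constructions take polynomial time, and Lemma 6 turns their results into trees of the form stated in Theorem 1. ∎

*Local conditions.* For the upper bounds, we describe the language of a duplicate-free tree $B$ by conditions on its nodes.

An *atom* is a node that is sequential or critical and has no such proper ancestor. The *upper nodes* are the atoms and their ancestors. Every path from the root to a leaf meets exactly one atom, and every silently repeated upper node is an atom. Put $\mathcal L'(M)=\mathcal L(M)^+$ if $M$ is silently repeated, and $\mathcal L'(M)=\mathcal L(M)$ otherwise.

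Let $\diamond$ be a new letter. Each upper node $M$ has a set $Z(M)$ of *separators*. For the root, this is $\{\diamond\}$. A child inherits the separators of its parent, and a child of a loop also receives the activities of its sibling. The *visits* of $M$ in a word $w$ are obtained by splitting $\diamond w\diamond$ at the letters of $Z(M)$, projecting the pieces on $\Sigma(M)$, and discarding empty results.

A visit of an atom $M$ is *good* if it is in $\mathcal L'(M)$. A visit of another upper node is good if it meets the following condition.

| Operator | Condition |
|---|---|
| $\times$ | All letters belong to one child. |
| $\wedge$ | Each non-nullable child contributes a letter. |
| $\rightarrow$ | As for $\wedge$, and no letter of a later child precedes one of an earlier child. |
| $\leftrightarrow$ | As for $\wedge$, and no two letters of one child enclose a letter of another. |
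| $\vee$ | No condition. |
| $\circlearrowleft$ | If the first child is not nullable, the first and last letters belong to it. |

**Lemma 8.** *A non-empty word over $\Sigma(B)$ is in $\mathcal L(B)$ if and only if all visits of all upper nodes in it are good.*

*Proof.* Let $M$ be an upper node that is not an atom, so that $\mathcal L'(M)=\mathcal L(M)$. Let $v$ be a visit of $M$. We show that $v\in\mathcal L(M)$ exactly if $v$ is good and the visits of each child $M_i$ within $v$ are in $\mathcal L'(M_i)$. The lemma then follows by induction, as the whole word is the only visit of the root.

If $M$ is not a loop, the visits of its children are the non-empty projections $v|_{\Sigma(M_i)}$. As the alphabets are disjoint, the claim restates the semantics of the operator.

If $M={\circlearrowleft}(M_1,M_2)$, the visits of $M_i$ are the maximal non-empty factors of $v$ over $\Sigma(M_i)$. In a trace of $M$, such a factor is a concatenation of traces of $M_i$. It needs more than one of them only if the sibling produces $\epsilon$ in between, so it is in $\mathcal L'(M_i)$. The trace is also good.

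Conversely, suppose that $v$ is good and that these factors are in the respective $\mathcal L'(M_i)$. Split them into traces of $M_i$. Insert empty traces of the sibling at the splits, and an empty trace of $M_1$ at each end of $v$ that has a letter of $M_2$. The assumptions ensure that these empty traces exist, so $v\in\mathcal L(M)$. ∎

For a sequential atom, $\mathcal L'(M)$ is a *local* language. That is, there are sets of allowed first letters, last letters and adjacent pairs, and a non-empty word is in the language exactly if it respects these sets. Locality is preserved by $^+$, and by union and concatenation over disjoint alphabets [15]. It is preserved by binary loops through the description by maximal factors just given, in which the new adjacent pairs are a last letter of one child followed by a first letter of the other. All sets can be computed bottom-up in polynomial time.

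*Silent depth 0.* Our strategy is to express each violation by a pattern of at most three letters, and to search for that pattern in $A$.

**Lemma 9.** *If $B$ is duplicate-free and has silent depth 0, then $\mathcal L(A)\subseteq\mathcal L(B)$ can be decided in polynomial time.*

*Proof.* Let $\Omega=\Sigma(A)\cup\Sigma(B)\cup\{\diamond\}$. A *pattern* $(x_1,\dots,x_r;\Delta)$ consists of $r\le3$ letters and a set $\Delta\subseteq\Omega$. A word *matches* it if the word has a factor in $x_1\Delta^*x_2\cdots\Delta^*x_r$.

Fix an upper node $M$ and let $Z=Z(M)$. Let $z,z'$ range over $Z$, and let $x,y,x'\in\Sigma(M)$. On $\diamond w\diamond$:

- With $\Delta=\Omega\setminus Z$, the patterns $(x,y;\Delta)$ and $(x,y,x';\Delta)$ detect a visit with the subsequence $xy$ or $xyx'$.
- With $\Delta=\Omega\setminus(Z\cup\Sigma(M_i))$, the patterns $(z,x,z';\Delta)$ for $x\notin\Sigma(M_i)$ detect a visit without a letter of the child $M_i$.
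- With $\Delta=\Omega\setminus(Z\cup\Sigma(M))$, the patterns $(z,x;\Delta)$, $(x,z;\Delta)$ and $(x,y;\Delta)$ detect a visit that starts with $x$, ends with $x$, or has the factor $xy$.

All atoms are sequential, so these patterns cover every way in which a visit can fail to be good. Take the patterns that express violations. Add $(x;\emptyset)$ for each $x\in\Sigma(A)\setminus\Sigma(B)$, and add $(\diamond,\diamond;\emptyset)$ if $B$ is not nullable. By Lemma 8, inclusion fails exactly if a trace of ${\rightarrow}(\diamond,A,\diamond)$ matches one of these polynomially many patterns.

Fix a pattern. A *labelling* of a word assigns non-decreasing numbers from $\{0,\dots,2r\}$ to its positions, subject to two restrictions. The number $2i-1$ is used at most once, and only for the letter $x_i$. The even numbers other than $0$ and $2r$ are used only for letters in $\Delta$. The *profile* of a labelling is the set of numbers it uses. A word matches the pattern exactly if it has a labelling whose profile contains all $r$ odd numbers.

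There are at most $2^7$ profiles. We compute bottom-up which of them occur for the traces of each subtree. Write $I\preceq J$ if $I$ and $J$ share no odd number and $i\le j$ for all $i\in I$, $j\in J$.

- Leaves and unions are immediate.
- A concatenation has the profiles $I\cup J$ with $I\preceq J$, where $I$ and $J$ are profiles of its two parts. Loops follow by iterating to a fixed point.
- A shuffle has the profiles $I\cup J$ where $I$ and $J$ share no odd number. Indeed, a labelling restricts to both parts, and two labelled words can be merged in the order of their labels.
- An $\vee$ node is handled one child at a time, since adding a child with language $L'$ turns the language $L$ into the union of $L$, $L'$ and their shuffle.
- A $\leftrightarrow$ node has the profiles $I_1\cup\dots\cup I_n$, where the profiles of different children are pairwise $\preceq$-comparable. This is clearly necessary. It is sufficient because the non-empty profiles can be ordered by their minimum and then their maximum. We process the children in turn and keep all possible sets $\{I_1,\dots,I_j\}$ of profiles chosen so far. The number of such sets is bounded by a constant.

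Hence, each pattern can be tested in polynomial time. ∎

*Silent depth 1.* We show that membership in $\mathcal L(B)$ can be checked from left to right with little memory. For this we use the *latest appearance record* [16] $\lambda(w)$, which keeps only the last occurrence of each letter of $w$.

**Lemma 10.** *Inclusion in a duplicate-free tree of silent depth at most 1 is in PSPACE. Inclusion between arbitrary process trees is in EXPSPACE.*

*Proof.* A tree $M$ can be executed by marking each node as waiting, running or finished, and resetting a child of a loop when it is restarted. This gives an automaton with silent moves that has at most $3^{|M|}$ states, and whose transitions can be tested in polynomial time. The second claim follows, as inclusion of automata is in PSPACE.

For the first claim, read a word from left to right. After a prefix $w$, the *open visit* of $M$ is the projection on $\Sigma(M)$ of the part of $\diamond w$ after its last letter from $Z(M)$. The record $\lambda(w)$ can be updated letter by letter. It determines both the set of letters and the last letter of each open visit.

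These data suffice to check goodness at every upper node other than a critical atom. A forbidden first letter, adjacent pair, change of child or return to a child is noticed when a letter is appended. A missing child or a forbidden last letter is noticed when a non-empty visit ends.

Thus, by Lemma 8, a duplicate-free tree $X$ of silent depth 0 has a deterministic automaton $\mathcal D_X$ whose state after $w$ is either $\lambda(w)$ or a rejecting sink. Its transitions and accepting states can be computed in polynomial time.

Let $X$ be a critical atom of $B$. As a tree of its own, it has silent depth 0. To recognise $\mathcal L(X)^+$, we use the subset construction. After reading $v$, we keep the non-sink states that $\mathcal D_X$ reaches on those suffixes $v''$ for which $v=v'v''$ with $v'\in\mathcal L(X)^*$. Each such state is $\lambda(v'')$, which is a suffix of $\lambda(v)$. So the set has at most $|\Sigma(X)|+1$ elements.

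We can therefore check membership in $\mathcal L(B)$ deterministically with polynomial memory: we keep $\lambda(w)$, and one such set for the open visit of each critical atom. Guessing a trace of $A$ step by step then decides non-inclusion in nondeterministic polynomial space. Savitch's theorem completes the proof. ∎

Lemmas 7, 9 and 10 together prove Theorem 1.

## 6 Consequences for Reduction

*Equivalence.* Trees over $\times,\rightarrow,\wedge,\circlearrowleft$ translate to sound free-choice workflow nets of linear size, with one visible transition per activity leaf [3]. Hence, inclusion is EXPSPACE-hard for uniquely labelled block-structured workflow nets as well. Moreover, $\times(A,B)$ is equivalent to $B$ exactly if $\mathcal L(A)\subseteq\mathcal L(B)$, which gives the following.

**Corollary 1.** *Language equivalence of 2-occurrence process trees is EXPSPACE-complete, even if one of the two trees is duplicate-free.*

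*Completeness.* We now limit what reduction rules can achieve. A *rule system* is any language-preserving relation $\Rightarrow$ on process trees for which $M\Rightarrow M'$ can be decided in space polynomial in the written lengths of $M$ and $M'$. This covers the rules of [1], the reordering of children of commutative operators, and rules that inspect subtrees to any depth within that space. A *conversion* is a sequence of steps, each in either direction. If a system is complete for a class, then any two equivalent trees of that class are connected by a conversion.

**Theorem 2.** *There is a constant $\theta>0$ with the following property. For every rule system, there are infinitely many equivalent pairs $\times(A,B)$ and $B$, with $A$ and $B$ duplicate-free, that have no conversion through trees of length at most $2^{s^\theta}$. Here, $s$ is the length of the pair.*

*Proof.* By the space hierarchy theorem, some problem $\Lambda$ is decidable in space $O(2^{2m})$ but not in space $O(2^m)$, on inputs of length $m$. Theorem 1 reduces $\Lambda$ to the equivalence of such pairs, with $s\le m^d$ for a constant $d$ and all $m\ge2$. Let $\theta=1/(2d)$.

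Suppose that, in some rule system, all but finitely many of the equivalent pairs have a conversion within the bound. Inequivalent pairs have no conversion at all. So we can decide $\Lambda$ by looking up the exceptions in a table, and otherwise guessing a conversion through trees of length at most $2^{\sqrt m}$, one tree at a time. By Savitch's theorem, this takes deterministic space $2^{O(\sqrt m)}$, a contradiction. ∎

In particular, no rule system whose reductions enlarge trees at most polynomially is complete for 2-occurrence trees. This holds however many steps are allowed, and without requiring termination or confluence.

*Size.* One might give up completeness and ask only for nearly smallest trees. This cannot be guaranteed either.

**Theorem 3.** *Fix $\kappa\ge2$ and $\eta>0$. For a $\kappa$-occurrence tree $T$, it is EXPSPACE-hard to distinguish the following cases:*

1. *$T$ is equivalent to a duplicate-free tree with at most $(1/\kappa+\eta)|T|$ nodes;*
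2. *every tree equivalent to $T$ has duplicates and at least $(1-\eta)|T|$ nodes.*

*Proof.* Take duplicate-free trees $A$ and $B$ and fresh activities $x_j,y_i,z_i$. Let $S={\rightarrow}(x_1,\dots,x_m)$ and

$$T_0={\rightarrow}\big(B,\ \times(y_1,\dots,y_\kappa),\ S,\ \times(z_1,\dots,z_\kappa)\big),$$

$$T=\times\Big(T_0,\ {\rightarrow}\big(A,\ \times({\rightarrow}(y_1,S,z_1),\dots,{\rightarrow}(y_{\kappa-1},S,z_{\kappa-1}))\big)\Big).$$

Then $T$ is a $\kappa$-occurrence tree. We have $|T|=\kappa m+c$ and $|T_0|\le m+c$, where $c=|A|+|B|+O(\kappa)$ does not depend on $m$. Choose $m=\lceil c/\eta\rceil$.

If $\mathcal L(A)\subseteq\mathcal L(B)$, then $T$ is equivalent to $T_0$ and case 1 holds. Otherwise, let $w\in\mathcal L(A)\setminus\mathcal L(B)$, and let $T'$ be equivalent to $T$. We show that each $x_j$ labels at least $\kappa$ leaves of $T'$. Then $|T'|\ge\kappa m\ge(1-\eta)|T|$, and case 2 holds.

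Put $x=x_j$ and replace the other activities $x_{j'}$ in $T'$ by $\tau$, which erases them from the traces. Every trace now contains $x$ exactly once, and no activity occurs before $x$ in one trace and after $x$ in another.

Consider a leaf labelled $x$. None of its ancestors is a loop, as the leaf could then be executed twice. At an ancestor $\wedge$, $\vee$ or $\leftrightarrow$, the other children contain no activity, as that activity could be executed on either side of the leaf. Only the $\rightarrow$ ancestors therefore contribute other events. So the traces that can be produced using this leaf form a product $L\,x\,L'$.

Let $w_i=w$ for $i<\kappa$, and take $w_\kappa\in\mathcal L(B)$. All $\kappa$ words $w_iy_ixz_i$ are traces. If those for $i<i'$ used the same $x$-leaf, then $wy_ixz_{i'}$ would be a trace too. It is not, since $w\notin\mathcal L(B)$ and $i\ne i'$. So there are at least $\kappa$ such leaves. ∎

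As PSPACE $\ne$ EXPSPACE, no polynomial-space procedure reduces every $\kappa$-occurrence tree to within a fixed factor below $\kappa$ of its smallest size. The proof also applies if only activity leaves are counted. For that measure, returning the input unchanged achieves the factor $\kappa$, so the bound is optimal.

*State spaces.* Techniques that compare languages often construct deterministic automata first. By the proof of Lemma 10 and the subset construction, $2^{2^{O(|M|)}}$ states suffice for any tree $M$. Forbidding duplicates does not improve this bound.

**Theorem 4.** *There is a constant $k$ such that, for all $n\ge2$, every deterministic automaton for the duplicate-free tree $V_{n,k}$, which has size $O(n)$, has at least $2^{2^n}$ states. Moreover, there are duplicate-free trees $A_n,B_n$ of size polynomial in $n$ such that $\mathcal L(A_n)\setminus\mathcal L(B_n)$ is non-empty, but contains no trace shorter than $2^{2^n}$.*

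*Proof.* Let $\Gamma=\{0,1\}^n\cup\{\#\}$, so that each bit vector is one letter. Let $K_i$ accept the legs whose first and last letters are vectors that agree in bit $i$, and let $E$ accept nothing. These automata have a constant number of states, and so does the team of Lemma 5. This fixes $k$. The tree $V_{n,k}$ does not depend on $\Gamma$.

For $S\subseteq\{0,1\}^n$, let $w_S$ list the elements of $S$. The team accepts $\#w_S\#w_{S'}\#$ exactly if $S\cap S'\ne\emptyset$. Split the encoding of this word after its second packet $H(\#)$. The prefix depends only on $S$, and the suffix only on $S'$. By Lemma 4, the prefixes for two different sets are distinguished by taking $S'$ to be a singleton from their symmetric difference. This gives $2^{2^n}$ different states.

For the second claim, apply the reduction of Lemma 7 to the tiles of Appendix B. Up to the renaming of Lemma 6, the traces in the difference are the encodings of tilings. Tilings exist, and each has at least $2^{2^n}$ rows. ∎

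*A usable rule.* On the positive side, Lemma 9 yields a reduction rule for duplicates:

$$\times(\dots,A,B)\Rightarrow\times(\dots,B)\qquad\text{if }\mathcal L(A)\subseteq\mathcal L(B).$$

Its condition can be tested in polynomial time for any $A$, provided that $B$ is duplicate-free and has silent depth 0. This includes every $B$ from the class $C$ of [1] whose loop bodies are not nullable.

As defined in [1], $C$ also admits nullable loop bodies. For these, the completeness lemma stated there needs a further restriction: the trees ${\circlearrowleft}(z^?,\vee(a,b))$ and ${\circlearrowleft}(z^?,a,b)$ are in $C$, irreducible and equivalent. None of our proofs uses that lemma.

## 7 Conclusion

Unique activity labels make it easy to compare a process tree with one trace, but not with another tree. We showed that language inclusion of duplicate-free trees is EXPSPACE-complete. One silent repetition of concurrent behaviour suffices to simulate any finite automaton, and two nested ones give the full complexity of unrestricted trees. Without such repetitions, inclusion is polynomial. It follows that efficient reduction rules can be neither complete nor nearly optimal once activities may occur twice.

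These are worst-case results, and our hard trees are artificial. It would be useful to measure the silent depth of trees discovered from real logs, and to reduce the large constants in Lemma 9. Our lower bound for equivalence duplicates many activities, each of them once. It does not cover trees in which the total number of duplicated leaves is bounded.

## References

1. Leemans, S.J.J.: Language-preserving reduction rules for block-structured workflow nets. arXiv:2203.10410 (2022)
2. Leemans, S.J.J., Fahland, D.: Information-preserving abstractions of event data in process mining. Knowl. Inf. Syst. 62 (2020)
3. Leemans, S.J.J., Fahland, D., van der Aalst, W.M.P.: Discovering block-structured process models from event logs – a constructive approach. In: Petri Nets (2013)
4. Leemans, S.J.J.: Robust process mining with guarantees. PhD thesis, Eindhoven University of Technology (2017)
5. Schwanen, C.T., Pakusa, W., van der Aalst, W.M.P.: Computational complexity of alignments. arXiv:2603.05331 (2026)
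6. Mayer, A.J., Stockmeyer, L.J.: The complexity of word problems – this time with interleaving. Inf. Comput. 115 (1994)
7. Fürer, M.: The complexity of the inequivalence problem for regular expressions with intersection. In: ICALP (1980)
8. Gelade, W., Martens, W., Neven, F.: Optimizing schema languages for XML: numerical constraints and interleaving. SIAM J. Comput. 38(5) (2009)
9. Gelade, W.: Succinctness of regular expressions with interleaving, intersection and counting. Theor. Comput. Sci. 411 (2010)
10. Martens, W., Neven, F., Schwentick, T.: Complexity of decision problems for XML schemas and chain regular expressions. SIAM J. Comput. 39(4) (2009)
11. Colazzo, D., Ghelli, G., Sartiani, C.: Efficient inclusion for a class of XML types with interleaving and counting. Inf. Syst. 34(7) (2009)
12. Colazzo, D., Ghelli, G., Pardini, L., Sartiani, C.: Efficient asymmetric inclusion of regular expressions with interleaving and counting for XML type-checking. Theor. Comput. Sci. 492 (2013)
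13. Li, Y., et al.: An effective algorithm for learning single occurrence regular expressions with interleaving. In: IDEAS (2019)
14. Pin, J.-E., Straubing, H., Thérien, D.: Some results on the generalized star-height problem. Inf. Comput. 101 (1992)
15. Berstel, J., Pin, J.-E.: Local languages and the Berry–Sethi algorithm. Theor. Comput. Sci. 155 (1996)
16. Gurevich, Y., Harrington, L.: Trees, automata, and games. In: STOC (1982)
17. Meyer, A.R., Stockmeyer, L.J.: The equivalence problem for regular expressions with squaring requires exponential space. In: Symposium on Switching and Automata Theory (1972)
18. van Emde Boas, P.: The convenience of tilings. In: Complexity, Logic, and Recursion Theory. Marcel Dekker (1997)

## Appendix A Automaton: Improper Words

A word is improper exactly if at least one of the following holds:

1. It is not in $\#\big((@\{0,1\}^nD)^+\#\big)^+$.
2. A row starts with an address other than $0^n$, ends with an address other than $1^n$, or continues after a cell with address $1^n$.
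3. For two consecutive cells of a row and some $i$, bit $i$ of the second address differs from bit $i$ of the first address plus one.
4. Two consecutive tiles of a row are not in $D_h$, the first tile is not $d_{\rm in}$, or the last tile is not $d_{\rm fin}$.

The language in condition 1 has a deterministic automaton with $O(n)$ states, which we complement. For the other conditions, an NFA guesses where the fault is. In condition 3, the expected bit is determined by bit $i$ of the first address and by whether all less significant bits are 1. So these automata store only the index $i$, a position within a cell, a constant number of bits and at most one tile. Their union $E$ has polynomial size.

## Appendix B Tiles: A Binary Counter

A tile is a tuple $(b,c,l,t)\in\{0,1\}^4$, consisting of a bit, an incoming carry, and flags for the leftmost column and the top row. We admit the tuples in which $l=1$ implies $c=1$, and $t=1$ implies $b=0$.

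The allowed right neighbours of $(b,c,l,t)$ are the tiles of the form $(b',\,b\cdot c,\,0,\,t)$. Its allowed lower neighbours are those of the form $((b+c)\bmod2,\,c',\,l,\,0)$. Let $d_{\rm in}=(0,1,1,1)$ and $d_{\rm fin}=(1,1,0,0)$.

Starting from $d_{\rm in}$, every row is determined, and row $j$ holds the number $j-1$ modulo $2^{2^n}$, least significant bit first. A row ends with $d_{\rm fin}$ exactly if all its bits are 1. The smallest tiling therefore has $2^{2^n}$ rows.
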